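\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}

\title{Submodularity and the Smallest Eigenvalue of a Submatrix:\\ A Marginal Gain Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the problem of deleting as few rows and columns of a symmetric matrix as possible so that the remaining eigenvalues reach a given threshold. Clark, Hou, Bushnell, and Poovendran expressed this requirement as $Q(S)=0$, where $Q$ is the mean of a truncated Gaussian quadratic form, and proved that $Q$ is increasing and submodular. We obtain both properties from one exact formula for the marginal gain of $Q$, with no discretization, limit, or closure rule for submodular functions. The same formula gives the optimality bound for the greedy algorithm. We prove the equivalence with the eigenvalue constraint by completing a square, which makes the penalty parameter explicit, and we correct the equivalence in the singular case. Finally, we evaluate $Q$ by one finite sum in place of two nested numerical integrals.
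\end{abstract}

\section{Introduction}
\label{sec:intro}

When some nodes of a linear network are held at a fixed state, the other nodes evolve according to a principal submatrix of the system matrix. In a consensus network, the smallest eigenvalue of this submatrix decides whether the free nodes converge, and how fast. One would therefore like to find a small set of nodes whose removal lifts that eigenvalue to a prescribed level.

The eigenvalue itself is not a submodular function of the removed set \cite{wang}, so the usual analysis of greedy selection does not apply to it. Clark, Hou, Bushnell, and Poovendran \cite{clark} avoided this obstacle by introducing a function $Q$ that vanishes on the feasible sets. Their main result \cite[Theorem 2]{clark} is that $Q$ is increasing and submodular. It comes with three supporting results: the equivalence of the two constraints, a method of evaluating $Q$, and a logarithmic bound for the greedy algorithm.

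In this paper, we give direct proofs of all four, for the same function $Q$ and for every real symmetric matrix. The approach is to regard the negative part of the quadratic form as a deficit. A newly selected index reduces the deficit by its own contribution or by the whole deficit, whichever is smaller. Deficits therefore shrink as the set grows, and so do later gains. The table lists what each proof uses.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.5cm}p{7cm}p{5cm}}
\hline
Result & Proof in \cite{clark} & Proof here\\
\hline
Submodularity & Riemann sums, a cited truncation lemma, closure under sums and limits & Identity \eqref{eq:gain}\\
Equivalence & Schur complement, with a penalty that depends on the set & Completing a square, with one explicit penalty\\
Evaluation & Imhof's integral inside a second integral, a Chernoff bound, cited quadrature and truncation estimates & One Fourier series and one exponential moment\\
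Greedy bound & Wolsey's theorem & Identity \eqref{eq:gain} and averaging\\
\hline
\end{tabular}
\end{center}

Section \ref{sec:related} discusses earlier work and the origin of the ideas used. Section \ref{sec:prelim} fixes notation, and Section \ref{sec:problem} states the problem. The proofs are in Section \ref{sec:main}. Section \ref{sec:extensions} treats explicit parameters and inexact evaluation, and Section \ref{sec:conclusion} closes with an open question.

\section{Related Work}
\label{sec:related}

The function $Q$, its submodularity, and the greedy algorithm built on it are due to \cite{clark}. The construction was later applied to Kuramoto networks in \cite{sahabandu}, which quotes the equivalence from \cite{clark}. The shortest argument for submodularity that we know from the existing literature drops the Riemann sums of \cite{clark} and combines two general rules: truncation preserves monotone submodularity, and so does averaging (see \cite{fujishige} and \cite[Section 2.3]{dutta}). We compute the gain instead, so that neither rule has to be proved or cited. The scalar identity used for this is folklore. It is the familiar description of the marginal value of a budget-additive function.

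That a form which is positive definite on a subspace becomes positive definite after a large enough penalty goes back to Finsler \cite{finsler} and Debreu \cite{debreu}. Lemma \ref{lem:equiv}(iii) is an elementary quantitative case. The averaging step in our analysis of the greedy algorithm is the standard one of Nemhauser, Wolsey, and Fisher \cite{nwf}. The general theorem on submodular covering is Wolsey's \cite{wolsey}.

In \cite{clark}, $Q$ is evaluated by integrating Imhof's formula \cite{imhof} for the distribution of a quadratic form. We use the Fourier-series method of transform inversion, for which see Davies \cite{davies} and Abate and Whitt \cite{abate}. Passing directly from a transform to the mean of a positive part, by exponential damping, is an idea found in Carr and Madan \cite{carr} and Pinelis \cite{pinelis}. These works are cited for credit only, and none of their results is assumed below.

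\section{Notation and Preliminaries}
\label{sec:prelim}

Throughout, $A$ is a real symmetric $n\times n$ matrix with spectral norm $a$, and $V=\{1,\dots,n\}$. For $S\subseteq V$, let $D(S)$ be the diagonal matrix with ones at the positions in $S$ and zeros elsewhere. Let $\lambda(S)$ be the smallest eigenvalue of the matrix left after deleting from $A$ the rows and columns in $S$, with $\lambda(V)=+\infty$. We write $M\succ0$ and $M\succeq0$ for positive definiteness and semidefiniteness, and $y_+=\max\{y,0\}$.

A function $f:2^V\to\mathbb{R}$ is \emph{increasing} if $f(S)\le f(T)$ whenever $S\subseteq T$. It is \emph{submodular} if
\[
f(S\cup U)-f(S)\ \ge\ f(T\cup U)-f(T)\qquad\text{whenever } S\subseteq T \text{ and } U\cap T=\emptyset .
\]
This contains both usual forms of the definition. Taking $U=\{v\}$ gives diminishing returns, and taking $(S,T,U)=(X\cap Y,\,Y,\,X\setminus Y)$ gives $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$.

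Expectations are over a standard Gaussian vector $w\in\mathbb{R}^n$. Two textbook facts are needed, both only in Proposition \ref{prop:eval}. First, if $M$ is real symmetric with eigenvalues $\mu_1,\dots,\mu_n$, and $s\in\mathbb{C}$ satisfies $1+2\mu_\ell\operatorname{Re}s>0$ for all $\ell$, then diagonalization and the one-dimensional Gaussian integral give
\begin{equation}
\label{eq:mgf}
\E\, e^{-s\,w^\top Mw}=\prod_{\ell=1}^n(1+2s\mu_\ell)^{-1/2},
\end{equation}
with principal square roots. Second, a continuous periodic function with absolutely summable Fourier coefficients equals its Fourier series everywhere.

\section{Problem Formulation and Motivation}
\label{sec:problem}

Given $\beta\in\mathbb{R}$, the problem posed in \cite{clark} is
\begin{equation}
\label{eq:problem}
\text{minimize } |S|\quad\text{subject to}\quad \lambda(S)\ge\beta .
\end{equation}
We also allow the strict constraint $\lambda(S)>\beta$. For example, let $A$ be the Laplacian of a consensus network, possibly with negative edge weights, and let the nodes in $S$ be held at zero. The state $z(t)$ of the other nodes satisfies $\|z(t)\|\le e^{-\lambda(S)t}\|z(0)\|$. Thus \eqref{eq:problem} prescribes a convergence rate, and its strict version with $\beta=0$ asks for convergence.

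\section{Marginal Gain Approach}
\label{sec:main}

We first relate \eqref{eq:problem} to the function $Q$ and prove the main theorem. We then turn to the evaluation of $Q$ and the greedy algorithm.

\subsection{Equivalent Formulation and Submodularity}

For a penalty $\alpha>0$, define the \emph{deficit} of a set $S$ at $w$ by
\[
h_S(w)=\Bigl(-w^\top Aw-\alpha\sum_{v\in S}w_v^2\Bigr)_+ .
\]
The function introduced in \cite{clark} is
\[
Q(S)=\E\min\bigl\{w^\top(A+\alpha D(S))w,\,0\bigr\}=-\E\,h_S .
\]
It is finite because $0\le h_S\le a\|w\|^2$. The next lemma describes where it vanishes.

\begin{lemma}
\label{lem:equiv}
For every $S\subseteq V$, the following hold.
\begin{enumerate}
\item[(i)] $Q(S)=0$ if and only if $A+\alpha D(S)\succeq0$.
\item[(ii)] If $A+\alpha D(S)\succeq0$, then $\lambda(S)\ge0$. If $A+\alpha D(S)\succ0$, then $\lambda(S)>0$.
\item[(iii)] If $\lambda(S)\ge\delta>0$ and $\alpha>a+a^2/\delta$, then $A+\alpha D(S)\succ0$.
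\end{enumerate}
\end{lemma}

\begin{proof}
The function $h_S$ is continuous and nonnegative, and the Gaussian density is positive. Hence $\E\,h_S=0$ exactly when $h_S$ vanishes identically, which is (i). For (ii), restrict the quadratic form to vectors that vanish on $S$. For (iii), let $x$ and $y$ be the Euclidean norms of the parts of $w$ outside and inside $S$. Then
\[
w^\top(A+\alpha D(S))w\ \ge\ \delta x^2-2axy+(\alpha-a)y^2
=\delta\Bigl(x-\frac{ay}{\delta}\Bigr)^2+\Bigl(\alpha-a-\frac{a^2}{\delta}\Bigr)y^2 ,
\]
which is positive unless $x=y=0$.
\end{proof}

There are finitely many values $\lambda(S)$, so some number $\gamma$ lies strictly below all the feasible values and strictly above all the infeasible ones. This is true for either version of the constraint, and $\gamma=\beta$ will do unless some $\lambda(S)$ equals $\beta$. Replace $A$ by $A-\gamma I$. Infeasible sets now have $\lambda(S)<0$, and feasible sets have $\lambda(S)\ge\delta$ for a common $\delta>0$. By Lemma \ref{lem:equiv}, for any $\alpha>a+a^2/\delta$, the original problem has the same feasible sets as
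\begin{equation}
\label{eq:cover}
\text{minimize } |S|\quad\text{subject to}\quad Q(S)=0 .
\end{equation}

In \cite{clark} the shift is always $\gamma=\beta$, which can fail when some $\lambda(S)$ equals $\beta$. For $A=0$ we have $Q(\emptyset)=0$ although $A$ is not positive definite, contrary to \cite[Lemma 2]{clark}. For $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $S=\{1\}$ we have $\lambda(S)=0$, but $Q(S)<0$ for every $\alpha$, since $\det(A+\alpha D(S))=-1$. The choice of $\gamma$ above handles both cases.

We now prove the main theorem of \cite{clark}. The proof does not use Lemma \ref{lem:equiv}.

\begin{theorem}
\label{thm:main}
For every real symmetric matrix $A$ and every $\alpha>0$, the function $Q$ is increasing and submodular.
\end{theorem}

\begin{proof}
For real $y$ and $c\ge0$ we have $y_+-(y-c)_+=\min\{y_+,c\}$, since both sides equal $y_+$ if $y\le c$ and equal $c$ otherwise. Hence, for disjoint sets $S$ and $U$,
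\begin{equation}
\label{eq:gain}
Q(S\cup U)-Q(S)=\E\,(h_S-h_{S\cup U})=\E\min\Bigl\{h_S,\ \alpha\sum_{v\in U}w_v^2\Bigr\}.
\end{equation}
The right side is nonnegative, so $Q$ is increasing. Enlarging $S$ can only lower $h_S$, and with it the right side, so $Q$ is submodular.
\end{proof}

Identity \eqref{eq:gain} also shows when the increase is strict. Since $w_v\ne0$ almost surely, every new index has positive gain as long as $Q(S)<0$.

\subsection{Algorithms and Analysis}

The function $Q$ can be evaluated without computing the distribution of the quadratic form. We expand $y_+$ in exponentials, whose means are given by \eqref{eq:mgf}. Assume $a>0$, since otherwise $Q\equiv0$. For an integer $N\ge1$, put
\[
b=\frac{1}{8na},\qquad R=\frac{\ln(N+1)}{b},\qquad s_k=2b+\frac{2\pi\mathrm{i}k}{R},
\]
and, with $\mu_1,\dots,\mu_n$ the eigenvalues of $A+\alpha D(S)$,
\[
Q_N(S)=-\sum_{|k|\le N}\frac{1}{Rs_k^2}\prod_{\ell=1}^n(1+2s_k\mu_\ell)^{-1/2}.
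\]

\begin{proposition}
\label{prop:eval}
For all $S$ and $\alpha$, we have $|Q(S)-Q_N(S)|\le na\,\bigl(32+\ln(N+1)\bigr)/N$.
\end{proposition}

\begin{proof}
Let $g(y)=e^{-2by}y_+$. The function $\sum_{j\in\mathbb{Z}}g(y+jR)$ is continuous and $R$-periodic. Its $k$th Fourier coefficient is $R^{-1}\int_0^\infty ye^{-s_ky}\,dy=1/(Rs_k^2)$. Multiplying its Fourier expansion by $e^{2by}$ gives
\begin{equation}
\label{eq:fourier}
\sum_{j\in\mathbb{Z}}e^{-2bjR}(y+jR)_+=\sum_{k\in\mathbb{Z}}\frac{e^{s_ky}}{Rs_k^2}.
\end{equation}
Let $Y=-w^\top(A+\alpha D(S))w$, so that $Y\le a\|w\|^2$. By \eqref{eq:mgf} and Bernoulli's inequality,
\[
\E\,e^{\theta Y}\le\E\,e^{3ba\|w\|^2}=\Bigl(1-\frac{3}{4n}\Bigr)^{-n/2}\le2\qquad(0\le\theta\le3b).
\]
We may therefore set $y=Y$ in \eqref{eq:fourier} and take expectations term by term. The term $j=0$ gives $-Q(S)$. The terms $|k|\le N$ give $-Q_N(S)$ by \eqref{eq:mgf}, which applies because $\mu_\ell\ge-a$.

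It remains to bound the other terms. Those with $|k|>N$ contribute at most $4\sum_{k>N}R/(2\pi k)^2\le R/(\pi^2N)$ in absolute value. For $j\ne0$, use $x_+\le e^{\theta x}/b$, with $\theta=b$ if $j>0$ and $\theta=3b$ if $j<0$. The $j$th term then has mean at most $(2/b)e^{-b|j|R}=(2/b)(N+1)^{-|j|}$, and these bounds sum to $4/(bN)$. Adding the two errors proves the claim.
\end{proof}

Additive accuracy $\epsilon$ thus costs one eigenvalue computation and $O(u\log u)$ products of $n$ factors, where $u=2+na/\epsilon$. The number of terms depends neither on $\alpha$ nor on how close the eigenvalues are to zero. This takes the place of \cite[Propositions 2 and 3]{clark}.

The greedy algorithm of \cite{clark}, with $\gamma$ and $\alpha$ chosen as for \eqref{eq:cover}, is the following.

\medskip
\noindent\textbf{Algorithm 1.} Start from $S_0=\emptyset$. While $Q(S_t)<0$, choose $v\notin S_t$ maximizing $Q(S_t\cup\{v\})$ and put $S_{t+1}=S_t\cup\{v\}$. Return the last set, $S_\tau$.
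\medskip

Since $Q(V)=0$, the algorithm stops at a feasible set after $O(n^2)$ evaluations of $Q$. If $Q(\emptyset)=0$, its output is optimal. Otherwise it obeys the bound of \cite[Proposition 4]{clark}, with the leading $1$ replaced by $1/|S^*|$.

\begin{proposition}
\label{prop:greedy}
Suppose that $Q(\emptyset)<0$, and let $S^*$ be an optimal solution of \eqref{eq:problem}. Then
\[
\frac{|S_\tau|}{|S^*|}\le\frac{1}{|S^*|}+\ln\frac{Q(\emptyset)}{Q(S_{\tau-1})}.
\]
\end{proposition}

\begin{proof}
Put $m=|S^*|$ and $r_t=-Q(S_t)$, and let $t<\tau$. Since $Q$ is increasing and nonpositive, $Q(S_t\cup S^*)=0$. By \eqref{eq:gain},
\[
r_t=\E\min\Bigl\{h_{S_t},\ \alpha\sum_{v\in S^*\setminus S_t}w_v^2\Bigr\}
\le\sum_{v\in S^*\setminus S_t}\E\min\{h_{S_t},\,\alpha w_v^2\}\le m\,(r_t-r_{t+1}),
\]
because each summand is the gain of one index and the algorithm takes the largest gain. Hence $r_{t+1}\le(1-1/m)r_t\le e^{-1/m}r_t$. It follows that $0<r_{\tau-1}\le e^{-(\tau-1)/m}r_0$, so $|S_\tau|=\tau\le1+m\ln(r_0/r_{\tau-1})$.
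\end{proof}

\section{Extensions}
\label{sec:extensions}

The two observations in this section are not needed for the results above.

\subsection{Explicit Parameters}

For rational data, $\gamma$ and $\alpha$ can be chosen without examining the submatrices. After scaling, assume that $B=A-\beta I$ has integer entries, where $A$ is the unshifted matrix. Let $\rho\ge1$ be an integer bound on the spectral norm of $B$. The product of the nonzero eigenvalues of a principal submatrix of $B$ is, up to sign, a nonzero coefficient of its characteristic polynomial, and hence a nonzero integer. Each of these eigenvalues has modulus at most $\rho$, so each has modulus at least $\rho^{1-n}$.

We may therefore take $\delta=\rho^{1-n}/2$, with $\gamma=\beta-\delta$ for \eqref{eq:problem} and $\gamma=\beta+\delta$ for its strict version. Lemma \ref{lem:equiv}(iii) then supplies a penalty $\alpha$ with polynomially many digits.

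\subsection{Inexact Evaluation}

Proposition \ref{prop:greedy}, like its counterpart in \cite{clark}, assumes exact values of $Q$. Suppose instead that indices are chosen using values with additive error at most $\epsilon$, and that termination is decided by testing $A+\alpha D(S_t)\succeq0$. The output is still feasible, by Lemma \ref{lem:equiv}(i). Each step loses at most $2\epsilon$ against the best index, so $r_{t+1}\le(1-1/m)r_t+2\epsilon$, and hence $r_t\le e^{-t/m}r_0+2m\epsilon$. Therefore
\[
|S_\tau|\le1+m\ln\frac{r_0}{r_{\tau-1}-2m\epsilon}\qquad\text{whenever } r_{\tau-1}>2m\epsilon .
\]

\section{Conclusions and Future Work}
\label{sec:conclusion}

The monotonicity and submodularity of the function of Clark, Hou, Bushnell, and Poovendran, and their greedy bound, all follow from identity \eqref{eq:gain}. Completing a square connects the function to the eigenvalue constraint, and one Fourier series evaluates it. The separate sufficient conditions in \cite[Section 6]{clark} were not considered here.

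Two limitations of \cite{clark} remain. The optimality bound depends on the last nonzero value of $Q$, which can be very small, and the cost of evaluation is polynomial in $1/\epsilon$ rather than in $\log(1/\epsilon)$. It would be useful to identify classes of matrices for which the guarantee can be bounded before the algorithm is run.

\end{document}
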